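\documentclass[10pt, a4paper, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ltwo}{\mathcal{L}_2(\R)}
\newcommand{\KD}{K_{\mathrm{D}}}

\title{A Short Proof of Asymptotic Time Localization for Precoded
FTN Signaling with Band-Filling Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns faster-than-Nyquist (FTN) signals precoded with the
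inverse square root of the Gramian. The pulse is band limited, its
spectrum is nonzero almost everywhere in the band, and symbols are sent
at the Nyquist rate of that band. Under additional assumptions on the
spectrum, Gattami, Ringh and Karlsson used Toeplitz asymptotics to argue
that such signals are well localized in time.

We give a short proof that needs no Toeplitz theory. For uncorrelated
symbols of equal energy, the mean power at each instant is proportional
to the squared norm of a projected $\sinc$ pulse. One comparison of
nested subspaces then shows that the fraction of the mean energy outside
the block tends to zero. A second short argument, for bounded spectra,
shows that every fixed square-summable data sequence gives a signal
converging to a train of $\sinc$ pulses, up to the phase of the spectrum.
Both results hold for all pulses of the original theorem and for the
root-raised-cosine pulse. The localization is not uniform over all data
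vectors, even for the $\sinc$ pulse.
\end{abstract}

\section{Introduction}

\subsection{Background and previous work}
In 1975, Mazo \cite{mazo} studied pulses sent at a higher rate than the
one at which they are orthogonal, a scheme known as
\textit{faster-than-Nyquist} (FTN) signaling. A band limited signal lasts
forever, so a rate in bits per second is meaningful only if most of the
energy stays in the time slot assigned to the block. Wyner \cite{wyner}
treated this issue for the band limited Gaussian channel.

Gattami, Ringh and Karlsson \cite{grk} showed that FTN signals can fail
this requirement. Their main theorem \cite[Theorem~1]{grk} is a positive
counterpart. If the pulse spectrum has a piecewise continuously
differentiable modulus and no zeros in its band, and the symbol rate is
the Nyquist rate of the band, then precoding with the inverse square root
of the Gramian gives a well localized signal. Their proof computes the
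Toeplitz symbol of the Gramian and shows that its square root is in the
Wiener class. It then uses the asymptotic calculus of Toeplitz matrices
\cite{gray} to identify the limit of the pulse carrying each symbol, and
ends by appealing to the localization of $\sinc$ trains \cite{wyner}.

We know of no other proof of the theorem, but the limit of the pulses has
been studied elsewhere. The precoder is L\"owdin's symmetric
orthogonalization \cite{lowdin}. Walk and Jung \cite{walk} found its limit
for continuous, compactly supported pulses whose translates form a Riesz
basis of their closed span. Janssen and Strohmer \cite{janssen} showed by
polynomial approximation that the inverse square roots of the finite
sections of a bounded positive matrix converge strongly, provided that the
matrix is bounded away from zero. This is the shortest earlier route to
the limit that we know. Both works need a positive lower bound on the
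Gramian, which fails when the spectrum tends to zero somewhere in the
band. For the relation between linear FTN pre-equalization and orthogonal
transmission with a modified pulse, see also \cite{jana}.

\subsection{Contribution}
We show that the energy of a block can be located without analyzing the
precoding matrix. For uncorrelated symbols of equal energy, the mean power
depends only on the space spanned by the pulses. If the spectrum is
nonzero almost everywhere in the band, these spaces increase to the whole
space of band limited signals, and localization follows in a few lines.
The proof uses no smoothness, no matrix asymptotics and no earlier result
on $\sinc$ trains. Its ingredients are classical: the diagonal of a
reproducing kernel grows with the subspace \cite{aronszajn}, and traces
count localized dimensions, as in the density arguments of Landau
\cite{landau} and of Ramanathan and Steger \cite{ramanathan}.

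For bounded spectra we also recover the limit of the pulses considered in
\cite{grk}, and with it the localization of every fixed square-summable
data sequence. This independent argument uses polynomial approximation as
in \cite{janssen}; the underlying strong continuity of operator functions
goes back to Kaplansky (see \cite{kadison}). We apply it to the square root
instead of the inverse square root, so no lower bound is needed.

The conclusion of \cite[Theorem~1]{grk} names neither an interval nor a
tolerance, and we have to supply both. Section~\ref{sec:worst} shows that
the reading which is uniform over all data vectors is false.
Section~\ref{sec:main} gives the precise statement.

\section{Preliminaries and Properties of the Precoded Pulses}

On $\Ltwo$ we use the scalar product
$\langle f,g\rangle=\int f(t)\overline{g(t)}\,dt$ and its norm
$\|\cdot\|$. The Fourier transform of $f$ is
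$F(\omega)=\int f(t)e^{-i\omega t}dt$, and $|X|$ is the Euclidean norm of
a vector $X$. Fix $W'>0$ and put
$$
T'=\frac{1}{2W'},\qquad N=2n+1,\qquad \Omega_n=[-nT',\,nT'].
$$
The \textit{band} is the set $|\omega|\le 2\pi W'$. The closed subspace
$\B\subset\Ltwo$ consists of the functions whose transform vanishes
outside the band; we take these functions to be continuous.

\begin{definition}[Time localization \cite{grk}]
A nonzero signal $x$ is localized to $\Omega\subset\R$ with tolerance
$\mu$ if
\begin{equation}\label{eq:loc}
\KD(x,\Omega):=\frac{1}{\|x\|^2}\int_\Omega|x(t)|^2dt\ \ge\ 1-\mu .
\end{equation}
\end{definition}

\begin{definition}[Band-filling pulse]
A pulse $g\in\B$ is \textit{band-filling} if $G(\omega)\neq0$ for almost
every $\omega$ in the band.
\end{definition}

The pulses of \cite[Theorem~1]{grk} are band-filling. They also have
bounded $G$, because $|G|$ is piecewise continuously differentiable on a
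compact interval.

\begin{definition}[Precoded signal]
Let $g$ be band-filling and $h_k(t)=g(t-kT')$. Let $V_n$ be the complex
span of $h_{-n},\dots,h_n$, and let $H$ be the $N\times N$ Gramian,
$[H]_{k\ell}=\langle h_\ell,h_k\rangle$.\footnote{In \cite{grk} the Gramian
is treated as real symmetric, as it is for real pulses, and the order of
the indices then plays no role. Our order makes the precoder remove the
inter-symbol interference for complex pulses too.}
For data $X\in\R^N$ put $A=H^{-1/2}X$. The \textit{precoded signal} is
\begin{equation}\label{eq:signal}
x_n=\sum_{k=-n}^nA_kh_k=\sum_{\ell=-n}^nX_\ell\,\xi_\ell^{(n)},
\end{equation}
where $\xi_\ell^{(n)}=\sum_k[H^{-1/2}]_{k\ell}\,h_k$ are the
\textit{effective pulses}.
\end{definition}

We need two elementary facts. The first includes the existence of
$H^{-1/2}$.

\begin{lemma}[Orthonormality and completeness]\label{lem:basic}
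Let $g$ be band-filling. Then:
\begin{enumerate}[i)]
\item $H$ is positive definite, and the effective pulses form an
orthonormal basis of $V_n$. In particular, $\|x_n\|=|X|$.
\item The union of the spaces $V_n$ is dense in $\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix~A.
\end{proof}

\section{Time Localization and Worst-Case Data}\label{sec:worst}

One might ask for \eqref{eq:loc} to hold for all $X\in\R^N$ at once, with
$\mu\to0$ as $n\to\infty$. This fails on $\Omega_n$ and on every fixed
dilate of it. The $\sinc$ pulse, which satisfies the hypotheses of
\cite[Theorem~1]{grk}, gives a counterexample with binary data.

\begin{proposition}[Leakage of the alternating word]\label{prop:worst}
Let $T'=1$, $g(t)=\sinc(t)=\sin(\pi t)/(\pi t)$ and $X_k=(-1)^k$. For all
integers $L\ge n\ge1$,
$$
\KD(x_n,[-L,L])\le 1-\frac{2n+1}{\pi^2(L+1)} .
$$
\end{proposition}
\begin{proof}
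The computation is in Appendix~B.
\end{proof}

Taking $L=2n$, more than $10\%$ of the energy lies outside an interval
twice as long as the block, however large $n$ is. A correct statement must
therefore allow exceptional data vectors, or fix the data before letting
$n$ grow. We prove statements of both kinds.

\section{Time Localization for Non Ideal Pulses}\label{sec:main}

\subsection{Precoding and localization of the precoded signal}
The average leakage of the effective pulses is
\begin{equation}\label{eq:delta}
\delta_n=\frac1N\sum_{\ell=-n}^n\int_{\R\setminus\Omega_n}
\big|\xi_\ell^{(n)}(t)\big|^2dt .
\end{equation}
It does not depend on the data.

\begin{theorem}[Localization of the precoded signal]\label{thm:main}
Let $g$ be band-filling and let $x_n$ be given by \eqref{eq:signal}. Then
$\delta_n\to0$ as $n\to\infty$, and the following hold.
\begin{enumerate}[i)]
\item If $X$ is random with $\E\{XX^\intercal\}=E_sI_N$, then
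$$
\E\int_{\Omega_n}|x_n(t)|^2dt=(1-\delta_n)\,\E\|x_n\|^2 .
$$
\item Let $\mu>0$. The bound $\KD(x_n,\Omega_n)\ge1-\mu$ holds for every
nonzero $X$ in a subspace of $\R^N$ of dimension at least
$(1-\delta_n/\mu)N$. It also holds with probability at least
$1-\delta_n/\mu$ if the symbols are i.i.d., symmetric about zero and
almost surely nonzero.
\item Suppose in addition that $G$ is bounded, and let $\phi\in\B$ have
the transform $\sqrt{T'}\,G/|G|$ in the band. Fix any nonzero real
square-summable sequence $(X_k)_{k\in\Z}$, and let $x_n$ carry
$X_{-n},\dots,X_n$. Then
$$
x_n\to\sum_{k\in\Z}X_k\,\phi(\cdot-kT')\quad\text{in }\Ltwo,
$$
and $\KD(x_n,\Omega_n)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~C.
\end{proof}

All three parts apply to every pulse of \cite[Theorem~1]{grk}. Part iii)
is the sense in which localization is argued there: with a single nonzero
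symbol it gives $\xi_\ell^{(n)}\to\phi(\cdot-\ell T')$ in $\Ltwo$. The
pulse $\phi$ has the flat amplitude spectrum of a $\sinc$ pulse, and
$\phi(t)=\sqrt{2W'}\sinc(2W't)$ when $G\ge0$. The phase cannot be dropped
in general, since a delayed $\sinc$ pulse of unit energy has $H=I_N$ and
keeps its delay.

Parts i) and ii) concern data that fill the whole block, such as Gaussian
or equiprobable binary symbols, and they need no guard interval. Letting
$\mu\to0$ slowly in ii) gives $2W'(1-o(1))$ signal dimensions per second
in which \textit{every} signal is localized with vanishing tolerance. This
is the count behind the capacity formula in \cite[Section~V-B]{grk}.

\subsection{Example: the root-raised-cosine pulse}
Consider a root-raised-cosine pulse with roll-off $0<\beta\le1$, orthogonal
at spacing $T$. Its spectrum is bounded, positive for
$|\omega|<(1+\beta)\pi/T$, and zero elsewhere. It thus vanishes at the two
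band edges, so the pulse narrowly misses the hypothesis of
\cite[Theorem~1]{grk}, and the lower bound needed in \cite{walk,janssen}
fails. It is nevertheless band-filling for $T'=T/(1+\beta)$. All of
Theorem~\ref{thm:main} therefore applies at this FTN spacing, and $\phi$ is
a $\sinc$ pulse.

\section{Conclusions}
For a band-filling pulse sent at the Nyquist rate of its band, and
uncorrelated symbols of equal energy, the mean energy of the precoded
signal concentrates in the block for two reasons. The precoder
orthonormalizes the pulses, and their translates are complete in the band.
If the spectrum is also bounded, the same two facts and the Weierstrass
theorem give the limit, and the localization, of the signal carrying any
fixed square-summable data sequence. Localization that is uniform over all
data fails already for $\sinc$ pulses.

\appendix

The rescaling $f(t)\mapsto\sqrt{T'}f(T't)$ is unitary and leaves $H$
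unchanged. We therefore take $T'=1$ throughout, so that the band is
$[-\pi,\pi]$ and $\Omega_n=[-n,n]$.

\subsection{Proof of Lemma \ref{lem:basic}}
i) For $0\ne c\in\C^N$, the transform of $\sum_kc_kh_k$ is $G$ times a
trigonometric polynomial with finitely many zeros in the band. Hence
$c^*Hc=\|\sum_kc_kh_k\|^2>0$. The $N$ effective pulses lie in $V_n$, and
their Gramian is $H^{-1/2}HH^{-1/2}=I_N$.

ii) If $f\in\B$ is orthogonal to every $h_k$, then all Fourier coefficients
of the integrable function $F\overline{G}$ on $[-\pi,\pi]$ vanish. Thus
$F\overline{G}=0$ almost everywhere, and so $f=0$. \qed

\subsection{Proof of Proposition \ref{prop:worst}}
Here $H=I_N$, $\|x_n\|^2=N$, and $x_n$ is the even function
$$
x_n(t)=\frac{\sin\pi t}{\pi}\sum_{k=-n}^n\frac1{t-k}.
$$
For $t>n$, pairing $k$ with $-k$ shows that the sum is at least $N/t$.
Since $\sin^2\pi t$ has integral $1/2$ over each interval $[j,j+1]$,
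$$
\int_{|t|>L}|x_n(t)|^2dt\ge\frac{N^2}{\pi^2}\sum_{j\ge L}\frac1{(j+1)^2}
\ge\frac{N^2}{\pi^2(L+1)} .
$$
Dividing by $N$ gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\textit{The limit $\delta_n\to0$.}
Let $s_t(u)=\sinc(u-t)$. Its transform is $e^{-i\omega t}$ in the band and
zero outside, so $\|s_t\|=1$ and $f(t)=\langle f,s_t\rangle$ for all
$f\in\B$. Let $Q_n$ be the orthogonal projection onto $V_n$. By
Lemma~\ref{lem:basic}~i),
\begin{equation}\label{eq:power}
p_n(t):=\sum_{\ell=-n}^n\big|\xi_\ell^{(n)}(t)\big|^2=\|Q_ns_t\|^2 .
\end{equation}
By Lemma~\ref{lem:basic}~ii), $p_m(t)$ increases to $1$ for every $t$ as
$m\to\infty$. Hence $a_m:=\int_0^1p_m(t)\,dt$ increases to $1$.

A delay by an integer $j$ with $|j|\le n$ is unitary, sends $s_t$ to
$s_{t+j}$, and maps $V_{n-|j|}$ into $V_n$. Enlarging a subspace cannot
shorten a projection, so \eqref{eq:power} gives
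$p_n(t+j)\ge p_{n-|j|}(t)$. Therefore
\begin{equation}\label{eq:cesaro}
1-\delta_n=\frac1N\int_{-n}^np_n(t)\,dt\ \ge\
\frac1N\sum_{j=-n}^{n-1}a_{n-|j|}.
\end{equation}
The right side tends to $1$, because $a_m\to1$ and each index $m$ occurs at
most twice among the $2n$ terms. As $\delta_n\ge0$, we get $\delta_n\to0$.

\medskip
\textit{Parts i) and ii).}
The leaked energy is a quadratic form in the data,
$$
\int_{\R\setminus\Omega_n}|x_n(t)|^2dt=X^\intercal MX ,
$$
where $M$ is real symmetric and positive semidefinite, and
$\Tr M=N\delta_n$ by \eqref{eq:delta}. In i), its mean is $E_sN\delta_n$,
while $\E\|x_n\|^2=E_sN$.

For ii), at most $N\delta_n/\mu$ eigenvalues of $M$ exceed $\mu$. On the
span of the remaining eigenvectors,
$X^\intercal MX\le\mu|X|^2=\mu\|x_n\|^2$. For the random symbols, symmetry
under sign changes and permutations shows that $Y=X/|X|$ has
$\E\{YY^\intercal\}=I_N/N$. So $1-\KD(x_n,\Omega_n)=Y^\intercal MY$ has
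mean $\delta_n$, and Markov's inequality gives the stated probability.

\medskip
\textit{Part iii).}
Since $G/|G|$ has modulus one almost everywhere in the band, the translates
$\phi_k=\phi(\cdot-k)$ form an orthonormal basis of $\B$. Let $R$ be the
filter on $\B$ with frequency response $|G|$. It is bounded and positive,
and $R\phi_k=h_k$. Let $P_n$ be the orthogonal projection onto the span of
$\phi_{-n},\dots,\phi_n$. Define $U_n$ on $\B$ by
$U_n\phi_\ell=\xi_\ell^{(n)}$ for $|\ell|\le n$ and $U_n\phi_\ell=0$
otherwise. Then $\|U_n\|\le1$ by Lemma~\ref{lem:basic}~i).

Put $C_n=P_nR^2P_n$. As
$\langle R^2\phi_\ell,\phi_k\rangle=\langle h_\ell,h_k\rangle$, the matrix
of $C_n$ in the basis $(\phi_k)$ is $H$ bordered by zeros. For $|k|\le n$
it follows that
$U_nC_n^{1/2}\phi_k=\sum_\ell[H^{1/2}]_{\ell k}\,\xi_\ell^{(n)}=h_k$, and
hence
\begin{equation}\label{eq:key}
U_nh_k-h_k=U_n\big(R-C_n^{1/2}\big)\phi_k .
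\end{equation}
Given $\varepsilon>0$, the Weierstrass theorem provides a polynomial $q$
with $|q(\lambda)-\sqrt\lambda|\le\varepsilon$ on $[0,\|R\|^2]$. This
interval contains the spectra of $R^2$ and of every $C_n$, so
\eqref{eq:key} yields
$$
\|U_nh_k-h_k\|\le2\varepsilon+\big\|\big(q(R^2)-q(C_n)\big)\phi_k\big\| .
$$
The last term tends to zero, since the $C_n$ are uniformly bounded and
$C_nf\to R^2f$ for every $f\in\B$. Thus $U_nh_k\to h_k$ for every $k$. By
Lemma~\ref{lem:basic}~ii) and $\|U_n\|\le1$, we obtain $U_nf\to f$ for every
$f\in\B$.

Now take $x=\sum_kX_k\phi_k$. Then $x_n=U_nx\to x$, so
$\|x_n\|\to\|x\|>0$, while
$$
\|x_n\|_{\mathcal{L}_2(\R\setminus\Omega_n)}
\le\|x_n-x\|+\|x\|_{\mathcal{L}_2(\R\setminus\Omega_n)}\to0 .
$$
Hence $\KD(x_n,\Omega_n)\to1$. \qed

\begin{remark}
The first step also shows that a pulse in $\B$ must be band-filling for
$\delta_n\to0$ to hold. Suppose that $G\neq0$ exactly on a subset $D$ of the
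band of measure $2\pi\rho>0$, and define $\delta_n$ as before. Replace $\B$
by the functions with spectrum in $D$, and restrict the transform of $s_t$
to $D$, so that $\|s_t\|^2=\rho$. Lemma~\ref{lem:basic}, \eqref{eq:power}
and \eqref{eq:cesaro} hold with the same proofs, but now $p_m(t)$ increases
to $\rho$. Then \eqref{eq:cesaro} and $p_n\le\rho$ give
$\delta_n\to1-\rho$.
\end{remark}

\end{document}
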